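# Bayes-Optimal Reward Inference for Normalized Return Can Require Labels on a Constant Fraction of All States

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised Reward Inference (SRI) learns to map behavior to rewards from training tasks that each carry some reward-labeled states. Given unlimited tasks, one label per task makes it Bayes-optimal for expected return. However, reward inference is also judged by the fraction of each task's optimal return that it recovers. We study how far the guarantee extends to this score, in the worst case over finite MDPs with known dynamics, $S$ states, rewards in $[0,1]$, and optimal discounted average reward at least $1/\kappa$. If the Bayes-optimal score is $v$, then at any fixed accuracy $O(\sqrt\kappa)$ labels per task asymptotically secure $v^2$, and this order of labels is necessary. No learner can guarantee a constant improvement on $v^2$ without $\Omega(S)$ labels per task, however many tasks it sees. The lower bound rests on a two-action MDP of logarithmic depth with two reward distributions. They agree exactly on every set of up to $\Omega(S)$ states, yet the optimal payoff is $1$ under one and, with high probability, near $0$ under the other. Finally, among continuously differentiable criteria that depend on the return and the optimal return and are nondecreasing in the former, we show that only the additively separable ones avoid a linear label requirement.

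## 1 Introduction

People indicate their goals through behavior that may be far from optimal, and a correct model of that behavior is rarely available. Schwarzer et al. (2025) proposed replacing the model with data. Their method, Supervised Reward Inference (SRI), trains on $K$ tasks, each consisting of behavior and $M$ reward-labeled states. They prove that under regularity assumptions SRI becomes Bayes-optimal as $K\to\infty$. They also observe that $M$ may stay fixed, so nobody has to write down a complete reward function.

Their theorem concerns expected return. Their gridworld evaluation, following Shah et al. (2019), reports return as a fraction of the optimal return. When this fraction is taken task by task, the two criteria can disagree. Suppose that nine tasks in ten pay $0.01$ behind a left door, and the rest pay $1$ behind a right door. The posterior mean reward sends the agent right, where it recovers 10% on average, although going left recovers 90%.

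The obvious repair is to divide each task's labels by its optimal return. But the optimal return depends on the whole reward function, and the learner sees only $M$ values of it. One might hope that averaging over many tasks makes up for this, as it does for expected return.

In this paper, we show that it does not. **A number of labels independent of the MDP's size secures the square of the Bayes-optimal score, and improving on the square can require labeling a constant fraction of all states** (Table 1). These results assume rewards in $[0,1]$ and optimal returns bounded away from zero. The lower bounds apply to every learner and every number of tasks, even if the labeled states are chosen adaptively.

The main ingredient is a statement about planning: **the optimal value of a known two-action MDP can be perfectly hidden from anyone who reads only a small constant fraction of its rewards** (Theorem 5.1). It gives linear lower bounds on the approximate degree and quantum query complexity of the optimal value. It also identifies, within a class of smooth monotone criteria, exactly those for which a bounded number of labels per task gives near-Bayes-optimality (Theorem 5.3).

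**Table 1:** The best score that can be guaranteed with unlimited tasks, in the worst case over MDPs. Here $v$ is the Bayes-optimal score, optimal returns are at least $1/\kappa$, and $C$ is an absolute constant. The middle row assumes $\kappa\ge 8/\varepsilon$, and its lower bound holds for infinitely many $S$.

| Labels per task | Guarantee |
|---|---|
| $M\le\varepsilon\sqrt\kappa/16$ | at most $\varepsilon$, even when $v\ge1-\varepsilon$ |
| $\sqrt{2\kappa/\varepsilon}\,\ln(8/\varepsilon)\le M\le\varepsilon^CS$ | $v^2\pm O(\varepsilon)$ |
| $M\ge S$ | $v$ |

## 2 Related Work

To our knowledge, the number of labels per task needed for criteria other than expected return has not been studied. Here we review the closest results and the sources of our techniques.

**Bayesian reward inference.** Ramachandran and Amir (2007) showed that planning with the posterior mean reward maximizes expected return. Schwarzer et al. (2025) combined this fact with the consistency of least squares. The argument relies on the criterion being linear in the reward.

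**Query complexity of planning.** Wang et al. (2021) and Luo et al. (2025) prove quantum lower bounds that are linear in $S$. In their setting the dynamics are unknown and the output is a whole value function or policy. For the optimal action at one state, Ronagh (2019) proves a square-root bound, also with unknown dynamics. We ask for a single number when only the rewards are unknown. Choosing among leaves computes an OR, which gives $\Omega(\sqrt S)$ (Nisan and Szegedy, 1994). We know of no stronger published degree bound for this problem.

**Approximate degree and secret sharing.** Distributions that agree on all small sets of coordinates are dual to polynomial approximation (Bogdanov et al., 2016). Degree lower bounds of $n^{1-\delta}$ are known for constant-depth circuits (Bun and Thaler, 2017), linear-size constant-depth circuits (Bun et al., 2019), and DNFs (Sherstov, 2022). General linear-size circuits support secret sharing with a linear privacy threshold (Druk and Ishai, 2014; see also Brehm et al., 2026). An MDP, however, can only maximize and average, and neither operation widens a gap between values. Theorem 5.1 obtains linear privacy, linear size, and a gap arbitrarily close to $1$ with these two operations.

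**Borrowed techniques.** Lemma A.1 is a version of the dual polynomial for OR (Špalek, 2008; Bun and Thaler, 2013). Lemma A.2 is a crude form of an argument of Austrin and Håstad (2011). Storing sparse counts in a shuffled list comes from Ambainis (2005) and Bun and Thaler (2017), and sharing many secrets at once from Franklin and Yung (1992). Our cascade of expanders is inspired by Spielman (1996). We track its errors with the local stochastic bounds used in fault tolerance (Gottesman, 2014).

**Nash welfare.** Maximizing expected log utility is insensitive to the scale of each utility. Michorzewski et al. (2020) bound the utilitarian welfare that this rule loses. Our $v^2$ guarantee applies the rule's standard first-order condition to a polynomial substitute for the logarithm. Our contribution there is the label count and the matching lower bounds.

## 3 Background

We consider a known MDP with a set $\mathcal S$ of $S$ states, finitely many actions, and discount $\gamma\in(0,1)$. A policy $\pi$ has occupancy measure
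$$\rho_\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(\text{the state at time }t\text{ is }s).$$
These measures form a convex polytope $\mathcal P$, and we identify policies with its points. For a reward $R\in[0,1]^{\mathcal S}$, the return is $J_R(\pi)=\langle\rho_\pi,R\rangle\in[0,1]$. The optimal return is $J_R^*=\max_\pi J_R(\pi)$.

An MDP is *layered of depth $H$* if it has a fixed start state and two actions, and every trajectory first enters an absorbing state at time $H$. A *terminal reward* is a reward supported on the absorbing states. Its *payoff* under a policy is the expected reward at time $H$, so the return is $\gamma^H$ times the payoff. We write $\operatorname{val}(R)$ for the optimal payoff.

### 3.1 Learning from $M$ Labels per Task

A *problem* is a joint distribution $\mathcal D$ of a reward $R$ and a behavior input $T$, which takes values in a finite set $\mathcal X$. A learner receives $K$ independent tasks from $\mathcal D$. For each task it sees $T$ and $M\ge1$ pairs $(s,R(s))$. As in SRI, the states are drawn independently of the task and of each other, from a known distribution $P$ with full support. In our lower bounds, the learner may instead choose them adaptively after seeing $T$.

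The learner outputs a *rule* $\phi:\mathcal X\to\mathcal P$. The score of a rule and the Bayes-optimal score are
$$U(\phi)=\mathbb E\left[\frac{J_R(\phi(T))}{J_R^*}\right],\qquad v(\mathcal D)=\max_\phi U(\phi).$$
The ratio is taken within each task. A ratio of expectations would already be covered by the theorem of Schwarzer et al. A problem is *$\kappa$-bounded* if $J_R^*\ge1/\kappa$ almost surely.

## 4 Polynomial Reward Inference

One label gives an unbiased estimate of any policy's return. With $M$ labels from the same task, we can likewise estimate any polynomial of degree $M$ in that return.

**Definition 4.1 (Polynomial Reward Inference).** Let $F(x)=\sum_{j=0}^Ma_jx^j$. For a task with labels $(s_1,r_1),\dots,(s_M,r_M)$, set
$$\widehat F(\rho)=\sum_{j=0}^Ma_j\prod_{l=1}^j\frac{\rho(s_l)\,r_l}{P(s_l)}.$$
*Polynomial reward inference* outputs the rule $\phi_K$ for which $\phi_K(t)$ maximizes, over $\rho\in\mathcal P$, the sum of $\widehat F(\rho)$ over the training tasks with $T=t$.

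The choice $F(x)=x$ estimates the objective that SRI optimizes. For normalized return, we use a polynomial whose derivative is close to that of a shifted logarithm. Let $\mathrm{Ch}_M$ be the Chebyshev polynomial of degree $M$. Given $\varepsilon$ and $\kappa$, put $\lambda=\varepsilon/(2\kappa)$ and $\zeta=1/\mathrm{Ch}_M(1+2\lambda)$, and define
$$F(0)=0,\qquad F'(x)=\frac{1-\zeta\,\mathrm{Ch}_M(1-2x)}{x+\lambda}.\tag{1}$$
The numerator vanishes at $x=-\lambda$, so $F$ is a polynomial of degree $M$. This learner never estimates $J_R^*$.

## 5 Theoretical Results

Could a learner do better by extracting some information about $J_R^*$? How many labels would it need? The following theorem answers both questions. All proofs are in Appendix A.

**Main Theorem (Labels Needed for Normalized Return).**

*Assumptions:* The setting is that of Section 3, $\varepsilon\in(0,1/2]$, and $C$ is a sufficiently large absolute constant.

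**Claim:**

**(a)** If $1\le M\le\varepsilon\sqrt\kappa/16$, there are a two-action MDP and finitely many $\kappa$-bounded problems, each with $v(\mathcal D)\ge1-\varepsilon$, such that every learner, for every $K$, has expected score at most $\varepsilon$ on one of them.

**(b)** If $M\ge\sqrt{2\kappa/\varepsilon}\,\ln(8/\varepsilon)$, then in every MDP and every $\kappa$-bounded problem, polynomial reward inference with (1) satisfies
$$\liminf_{K\to\infty}U(\phi_K)\ge v(\mathcal D)^2-\varepsilon\quad\text{almost surely.}$$

**(c)** For every $v\in(0,1)$ and infinitely many $S$, there are a two-action MDP with $S$ states and $1/(1-\gamma)\le C\log S$, and finitely many $(8/\varepsilon)$-bounded problems, each with $v(\mathcal D)\ge v-\varepsilon$, with the following property. Every learner with $M\le\varepsilon^CS$, for every $K$, has expected score at most $v^2+\varepsilon$ on one of them.

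**(d)** If $M\ge S$, some learner's score converges almost surely to $v(\mathcal D)$ in every $\kappa$-bounded problem.

Since $v-v^2$ has maximum $1/4$, the worst-case shortfall from Bayes-optimality is $1/4\pm O(\varepsilon)$ throughout the middle row of Table 1. Part (c) is the main claim, and it depends on the following construction.

**Theorem 5.1 (Hidden Optimal Value).** There is an absolute constant $C_0$ such that, for every $\delta\in(0,1/2]$ and infinitely many $S$, there is a layered MDP with $S$ states and depth at most $C_0\log S$. It has two distributions $\nu_0,\nu_1$ over $\{0,1\}$-valued terminal rewards such that:

1. $\nu_0$ and $\nu_1$ have the same marginal on every set of at most $\delta^{C_0}S$ states;
2. $\operatorname{val}(R)=1$ almost surely under $\nu_1$;
3. $\operatorname{val}(R)\le\delta$ with probability at least $1-\delta$ under $\nu_0$.

*Proof sketch.* The construction has three steps.

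Step 1: **Packing.** We encode $B$ bits into many fewer than $Bk$ bits so that any $k$ encoded bits reveal nothing. A small MDP decodes each original bit by averaging, maximizing, and averaging again.

Step 2: **Cascading.** We encode the outputs repeatedly, using smaller and smaller blocks connected by expanders. Information about a block requires information about many blocks beneath it. This cost grows faster than the number of blocks, and it reaches a constant fraction of the last level.

Step 3: **Controlling errors.** A block occasionally decodes a $0$ as a $1$, and an optimizing agent will seek out such errors. Each block tolerates a few of them, and expansion keeps them from spreading upward.

**Corollary 5.2.** For infinitely many $S$, there is a layered MDP with $S$ states and depth $O(\log S)$ for which the following hold over $\{0,1\}$-valued terminal rewards. Any polynomial in the rewards that approximates $\operatorname{val}$ within $1/4$ has degree $\Omega(S)$. Any quantum algorithm that estimates $\operatorname{val}$ within $1/4$ with probability $2/3$ makes $\Omega(S)$ reward queries.

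Both bounds are optimal up to constants, since $S$ queries reveal the reward.

The obstruction extends beyond ratios. For a criterion $u:[0,1]^2\to\mathbb R$, define $U_u(\phi)=\mathbb E[u(J_R(\phi(T)),J_R^*)]$. Call $u$ *separable* if it has the form $u(x,y)=u_1(x)+u_2(y)$ on $0\le x\le y\le1$.

**Theorem 5.3 (Which Criteria Allow Few Labels).** Let $u$ be continuously differentiable and nondecreasing in its first argument.

**(i)** If $u$ is separable, then for every $\varepsilon>0$ there are an $M$, depending only on $u$ and $\varepsilon$, and a learner with $\liminf_KU_u(\phi_K)\ge\max_\phi U_u(\phi)-\varepsilon$ almost surely in every MDP and problem.

**(ii)** Otherwise, there is $c_u>0$ such that, for infinitely many $S$, some two-action MDP with $S$ states has two problems with the following property. Every learner with $M\le c_uS$, for every $K$, falls short of $\max_\phi U_u(\phi)$ by at least $c_u$ in expectation on one of them.

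For example, expected regret falls under (i) and expected squared regret falls under (ii).

## 6 Conclusion

We showed that SRI's indifference to the number of labels per task depends on the criterion. For normalized return, with bounded nonnegative rewards and optimal returns bounded away from zero, few labels secure the square of the Bayes-optimal score. In the worst case, further labels do not help until they cover a constant fraction of the state space.

These results have limits. The upper bounds are asymptotic in $K$ and make no claim about computation. The MDP of Theorem 5.1 uses random wiring and extremely large constants, and we do not determine the best fraction between $\varepsilon^C$ and $1$. The lower bounds do not apply to the gridworld experiment of Schwarzer et al., which supplies complete reward maps. How many labels are needed in structured families such as gridworlds remains open.

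# Supplementary Materials

## A Proofs of the Label Bounds

Section A.1 collects three tools. Section A.2 builds one encoding block, and Section A.3 assembles the blocks to prove Theorem 5.1. Section A.4 proves the Main Theorem, and Section A.5 proves Theorem 5.3.

### A.1 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$ and $(w)_j=w(w-1)\cdots(w-j+1)$. The symbol $\log$ denotes the base-two logarithm.

**Lemma A.1 (Matching Moments).** For integers $k\ge1$ and $c\ge7$, there are distributions $\mu_0,\mu_1$ on $\{0,\dots,ck^2\}$ such that:

1. their moments of order at most $k$ agree;
2. $\mu_1(0)=0$ and $\mu_0(0)\ge1-7/c$;
3. their common mean is at most $4\sqrt k$;
4. every atom has mass at least $1/(ck^24^k)$.

*Proof.* On the $k+2$ nodes $\{0,1\}\cup\{ci^2:i\in[k]\}$, let $\omega(x)$ be proportional to $\prod_{y\ne x}(x-y)^{-1}$, scaled so that $\omega(0)=1$. By Lagrange interpolation, $\sum_x\omega(x)f(x)=0$ for every polynomial $f$ of degree at most $k$. Direct calculation gives $\omega(1)\le-1$. The identity $\prod_{j\in[k]\setminus\{i\}}|i^2-j^2|=(k-i)!\,(k+i)!/(2i^2)$ gives
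$$|\omega(ci^2)|=\frac{2\beta_i}{ci^2-1},\qquad\beta_i=\binom{2k}{k+i}\Big/\binom{2k}{k}\in[4^{-k},1].$$
Hence $\sum_i|\omega(ci^2)|\le\sum_i4/(ci^2)\le7/c$. The positive and negative parts of $\omega$ therefore have a common mass in $[1,1+7/c]\subseteq[1,2]$. Normalize them to obtain $\mu_0$ and $\mu_1$, respectively. Claims 1, 2 and 4 follow. The mean of $\mu_0$ is at most $4\sum_i\beta_i\le2\cdot4^k/\binom{2k}k\le4\sqrt k$. ∎

**Lemma A.2 (Limited Independence inside a Likely Event).** Let $\mu$ be a product of $m$ finitely supported distributions whose atoms have mass at least $\theta$. Put $\Lambda=((m+1)/\theta)^k$. If $\mu(E^c)<1/(2\Lambda)$, then some distribution supported on $E$ has the same marginals as $\mu$ on every set of at most $k$ coordinates.

*Proof.* Work on the support of $\mu$. Let $\mathcal V$ be the span of the functions that depend on at most $k$ coordinates. In an orthonormal product basis of $\mathcal V$, the squared basis functions at a point $z$ sum to
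$$\sum_{|A|\le k}\ \prod_{j\in A}\left(\frac1{\mu^{(j)}(z_j)}-1\right)\le\Lambda,$$
where $\mu^{(j)}$ is the $j$th factor. For $f\in\mathcal V$, Cauchy–Schwarz gives $\|f\|_\infty^2\le\Lambda\,\mathbb Ef^2$, and so $\|f\|_\infty\le\Lambda\,\mathbb E|f|$.

If the required distribution did not exist, a separating hyperplane would give $f\in\mathcal V$ with $\mathbb Ef=0$ and $f>0$ on $E$. Then
$$\mathbb E|f|=2\,\mathbb E\max(-f,0)\le2\mu(E^c)\Lambda\,\mathbb E|f|<\mathbb E|f|,$$
a contradiction. ∎

**Lemma A.3 (Indistinguishable Problems).** Let $(\mathcal D_\sigma)$ be a finite family of problems with scores $U_\sigma$. Suppose that the law of $(T,R|_Q)$ does not depend on $\sigma$ whenever $|Q|\le M$. Then for every learner and every $K$, the expected score on some $\mathcal D_\sigma$ is at most $\max_\phi\operatorname{avg}_\sigma U_\sigma(\phi)$.

*Proof.* Fix the learner's randomness and its earlier observations. Each possible transcript of the next task specifies $T$ and the rewards at no more than $M$ states, so its law does not depend on $\sigma$. By induction over tasks, the output rule has the same law for every $\sigma$. Now average over $\sigma$. ∎

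### A.2 Encoding many bits in one block

Let $q$ be a power of two with $q\ge q_*$, where $q_*\ge2^{257}$ is a sufficiently large absolute constant. Set
$$k=q^8,\qquad B=q^{45},\qquad L=8q^{50},\qquad n=Lq^2=8q^{52},\qquad b=160.$$
A *block* is a randomized map from $B$ input bits to $n$ output bits. What matters about these choices is that the expansion factor $n/B=8q^7$ is much smaller than the privacy threshold $k$.

An *item* is a pair $e=(j,a)\in[B]\times[q]$. There are $m=q^{46}$ items. Assign them distinct polynomials $f_e$ of degree at most $45$ over $\mathbb F_q$. Any two of these agree at no more than $45$ points.

**Encoding.** Take $\mu_0,\mu_1$ from Lemma A.1 with $c=7q^2$. Given an input $x\in\{0,1\}^B$, first consider independent counts $W_{(j,a)}\sim\mu_{x_j}$. Each is at most $7q^{18}$, and their sum has mean at most $4q^4m=L/2$. Hoeffding's inequality gives
$$\Pr\Big(\sum_eW_e>L\Big)\le\exp\left(-\frac{2(L/2)^2}{49q^{36}m}\right)\le\exp(-q^{18}/2).$$
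By Lemma A.1(4), the quantity in Lemma A.2 satisfies $\ln\Lambda=O(k^2+k\log q)=O(q^{16})$. So for $q\ge q_*$ there is a distribution of counts with the same $k$-coordinate marginals and with $\sum_eW_e\le L$ always.

Draw $W$ from this distribution. Form a list of length $L$ with $W_e$ copies of each item $e$, padded with blanks, and shuffle it uniformly. The outputs are indexed by $(l,\alpha,\beta)\in[L]\times\mathbb F_q^2$. Output $(l,\alpha,\beta)$ is $1$ exactly when entry $l$ is an item $e$ with $f_e(\alpha)=\beta$.

Call the block *faulty* if, for some $j$ with $x_j=0$, at least $b$ of the items $(j,a)$ occur in the list.

**Decoding.** Given values $V\in[0,1]^n$ on the outputs, define
$$D_jV=\frac1q\sum_{a\in[q]}\ \max_{l\in[L]}\ \frac1q\sum_{\alpha\in\mathbb F_q}V\big(l,\alpha,f_{(j,a)}(\alpha)\big).\tag{2}$$

**Lemma A.4 (Properties of a Block).**

1. The joint law of any $k$ or fewer outputs does not depend on $x$.
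2. For every $x$, the block is faulty with probability at most $q^{-115}$.
3. If $x_j=1$ and $V=1$ on every output that carries a $1$, then $D_jV=1$.
4. Let $\eta\ge0$. If $x_j=0$, the block is not faulty, and fewer than $b$ outputs carry a $0$ and have $V>\eta$, then $D_jV\le\eta+365/q$.

*Proof.* (1) The outputs in question are determined by $k$ list entries. Given $W$, a specified assignment to these entries has probability $\prod_e(W_e)_{m_e}/(L)_k$. Here $m_e$ is the multiplicity of $e$ in the assignment, and the product includes the blank, whose count is $L-\sum_eW_e$. This is a polynomial of degree at most $k$ in $W$. By $k$-wise independence, the expectation of each monomial is a product of moments of order at most $k$. These moments do not depend on $x$.

(2) If $x_j=0$, each item $(j,a)$ occurs with probability at most $7/c=q^{-2}$. Since $b\le k$, any $b$ of these events are independent. A union bound gives $Bq^bq^{-2b}=q^{-115}$.

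(3) Since $\mu_1(0)=0$, every item $(j,a)$ occurs in the list. In (2), take $l$ to be one of its positions.

(4) All but fewer than $b$ of the items $(j,a)$ are absent. Fix an absent item and any $l$. Among the $q$ distinct outputs in the inner sum, at most $45$ carry a $1$, and fewer than $b$ others have $V>\eta$. The inner average is thus at most $\eta+(45+b)/q$. The items that are present add at most $b/q$, and $2b+45=365$. ∎

### A.3 Hiding the optimal value

Fix $\delta\in(0,1/2]$. Let $i_0$ be the least integer with $2^{i_0}\ge\max(q_*,730/\delta)$, and let $I>i_0$ be arbitrary. Level $i\in\{i_0,\dots,I\}$ consists of $N_i$ blocks with parameter $q_i=2^i$ and corresponding $k_i,B_i,L_i,n_i$. Level $I$ is the top. Set
$$N_I=n_I^4,\qquad N_{i-1}=\frac{N_in_i}{B_{i-1}}=2^{48}q_i^7N_i,\qquad h_i=\frac{N_i}{n_i^4}.$$
Level $i$ then has exactly as many outputs as level $i-1$ has inputs. Also $h_I=1$ and $h_{i-1}=2^{256}q_i^7h_i$. Hence every $h_i$ is an integer, and
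$$b\,h_i\le h_{i-1}\le k_ih_i/2.\tag{3}$$

**Lemma A.5 (Wiring).** For each $i>i_0$, there is a bijection from the outputs of level $i$ to the inputs of level $i-1$ with the following property. For $r\in\{b,k_i\}$ and $1\le y\le h_i$, if $r$ outputs are chosen from each of $y$ blocks, then they feed more than $ry/2$ distinct blocks.

*Proof.* Choose the bijection uniformly at random. Write $n=n_i$, $z=y/N_i\le n^{-4}$, and $w=ry/2$, which is an integer. There are at most $(3/z)^yn^{ry}$ choices of blocks and outputs. There are at most $(3N_{i-1}/w)^w$ sets of $w$ lower blocks. The chosen outputs all land in a given such set with probability at most $(w/N_{i-1})^{2w}$. Since $3w/N_{i-1}\le nz$, the failure probability for this $r$ and $y$ is at most
$$\left[\frac3z\,(n^3z)^{r/2}\right]^y\le(3z)^y\le(3n^{-4})^y.$$
Here we used $n^3z\le z^{1/4}$ and $r\ge16$. The sum over $y\ge1$ and both values of $r$ is less than $1$. ∎

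Fix such bijections. To encode a secret bit $\xi$, set every input of level $I$ to $\xi$. Then run the blocks from top to bottom with independent randomness. Let $\nu_\xi$ be the law of the outputs of level $i_0$.

**Lemma A.6 (Privacy).** The distributions $\nu_0$ and $\nu_1$ agree on every set $Q$ of at most $h_{i_0}$ coordinates.

*Proof.* Call the outputs in $Q$ *exposed*. Working upward, call a level-$i$ block *open* if at least $k_i$ of its outputs are exposed. Call an output of level $i+1$ exposed if it feeds an open block. These definitions depend only on $Q$ and the wiring.

We claim that fewer than $h_i$ blocks are open at level $i$. At level $i_0$ there are at most $|Q|/k_{i_0}<h_{i_0}$. Suppose that $h_i$ blocks were open at a level $i>i_0$, and choose $k_i$ exposed outputs from each. By Lemma A.5 and (3), these feed more than $h_{i-1}$ blocks, all of them open. This contradicts the claim at level $i-1$. Since $h_I=1$, it follows that no top block is open.

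Given the inputs of a level, its blocks are independent. By Lemma A.4(1), the conditional law of the level's exposed outputs depends only on the inputs of its open blocks. At the top there are no such inputs. At every other level they are the exposed outputs of the level above. By downward induction, the law of the exposed outputs at each level does not depend on $\xi$. ∎

Call a block *bad* if it is faulty or if at least $b$ of its outputs feed bad blocks. At level $i_0$, only the first condition applies.

**Lemma A.7 (Errors Do Not Spread).** Let $p_i=q_i^{-107}$. For any fixed inputs to level $i$, and any set $Y$ of at most $h_i$ blocks at that level,
$$\Pr(\text{every block in }Y\text{ is bad})\le p_i^{|Y|}.$$

*Proof.* At level $i_0$, this follows from independence and Lemma A.4(2).

Let $i>i_0$. If every block in $Y$ is bad, then $Y$ has a partition $Y_1\cup Y_2$ in which each block of $Y_1$ is faulty and each block of $Y_2$ has $b$ outputs feeding bad blocks. Fix a partition. The first event has probability at most $q_i^{-115|Y_1|}$.

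Now condition on all the randomness at level $i$, which fixes the inputs to level $i-1$. There are at most $n_i^{b|Y_2|}$ ways to choose $b$ outputs from each block of $Y_2$. By Lemma A.5 and (3), each choice feeds at least $b|Y_2|/2$ and at most $h_{i-1}$ blocks. By induction, the second event has conditional probability at most $(n_i^2p_{i-1})^{b|Y_2|/2}$.

We have $n_i^2p_{i-1}=2^{113}q_i^{-3}\le q_i^{-2}$. Summing over partitions gives the bound $(q_i^{-115}+q_i^{-160})^{|Y|}\le p_i^{|Y|}$. ∎

*Proof of Theorem 5.1.*

**The MDP.** Each output of level $i_0$ is an absorbing state whose reward is the bit it carries. All other rewards are zero. Each input $j$ of a level-$i$ block is the root of a binary tree that implements (2):

- in the first $\log q_i$ steps, fair coins select $a$;
- in the next $\log L_i$ steps, the agent's actions select $l$;
- in the last $\log q_i$ steps, fair coins select $\alpha$.

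The resulting leaf is identified with the block's output $(l,\alpha,f_{(j,a)}(\alpha))$. For $i>i_0$, that output is in turn identified with the input it feeds. Each tree has depth $\log n_i$ and fewer than $n_i$ internal states. The start state is one input of one top block.

**Size.** We have $S\le N_{i_0}n_{i_0}+\sum_iN_iB_in_i$. Consecutive terms of the sum satisfy
$$\frac{N_iB_in_i}{N_{i-1}B_{i-1}n_{i-1}}=\frac{2^{49}}{q_i^7}\le\frac12.$$
Hence $S\le3N_{i_0}B_{i_0}n_{i_0}\le n_{i_0}^6h_{i_0}$. Since $q_{i_0}=O(1/\delta)$ and $\delta\le1/2$, we get $h_{i_0}\ge\delta^{C_0}S$ for an absolute constant $C_0$. Lemma A.6 now gives claim 1.

Moreover, $S\ge N_{i_0}\ge\prod_iq_i$. So $S\to\infty$ as $I\to\infty$, and the depth is $\sum_i\log n_i\le55\sum_i\log q_i\le55\log S$.

**Values.** Let $V$ be the optimal expected terminal reward from each state. By backward induction, the value at input $j$ of a block is $D_jV$. By Lemma A.4(3), every input or output that carries a $1$ has value $1$. This proves claim 2.

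Let $\eta_i=\sum_{i'=i_0}^i365/q_{i'}$. By Lemma A.4(4) and upward induction, every input that carries a $0$ into a level-$i$ block that is not bad has value at most $\eta_i$. Also $\eta_i\le730/q_{i_0}\le\delta$. By Lemma A.7, the starting block is bad with probability at most $p_I\le\delta$. This proves claim 3. ∎

**Remark A.8.** The distributions $\nu_0$ and $\nu_1$ agree on single states, because $h_{i_0}\ge1$. Every fixed policy therefore has the same mean payoff under both. By claim 3, that mean is at most $2\delta$.

*Proof of Corollary 5.2.* Take $\delta=1/8$. A polynomial of degree at most $\delta^{C_0}S$ has equal expectations under $\nu_0$ and $\nu_1$. The expectations of $\operatorname{val}$ differ by at least $3/4$, so no such polynomial approximates it within $1/4$.

Given a quantum estimator, accept when its output exceeds $1/2$. The acceptance probability is at least $2/3$ under $\nu_1$ and at most $1/3+1/8$ under $\nu_0$. The acceptance probability of an algorithm that makes $j$ quantum queries is a polynomial of degree at most $2j$ in the input bits (Beals et al., 2001). Hence $2j>\delta^{C_0}S$. ∎

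### A.4 Proof of the Main Theorem

We first record the consistency of Definition 4.1.

**Lemma A.9 (Convergence).** For every polynomial $F$ of degree at most $M$, almost surely every limit point of $(\phi_K)$ maximizes $\mathbb E[F(J_R(\phi(T)))]$ over all rules $\phi$.

*Proof.* The labeled states are independent, so $\mathbb E[\widehat F(\rho)\mid R,T]=F(\langle\rho,R\rangle)$. As a polynomial in $\rho$, $\widehat F$ has finitely many coefficients, all bounded. Fix $t$ with $\Pr(T=t)>0$. By the strong law of large numbers, the average of $\widehat F$ over tasks with $T=t$ converges to $\mathbb E[F(\langle\rho,R\rangle)\mid T=t]$, uniformly on $\mathcal P$. Limit points of maximizers therefore maximize this limit. There are finitely many $t$, which proves the claim. ∎

The set of rules is compact and the scores are continuous on it. It thus suffices to bound the score of these maximizers.

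**Part (a).** Let $m$ be the power of two in $[2/\varepsilon,4/\varepsilon)$, and let $c=\lceil14m/\varepsilon\rceil\le57/\varepsilon^2$. Take $\mu_0,\mu_1$ from Lemma A.1 with $k=M$. Let $n$ be the least power of two with $n\ge cM^2$.

The agent chooses one of $m$ doors through a binary tree. Fair coins then take it to one of $n$ absorbing states behind that door. If $H$ is the total depth, set $\gamma=1-1/(2H)$, so that $\gamma^H\ge1/2$.

Index the doors by $\mathbb Z_m$. Problem $\sigma\in\mathbb Z_m$ draws a uniform door $G$, and the behavior $T$ is the walk to door $G+\sigma$. It then draws independent counts $W_G\sim\mu_1$ and $W_d\sim\mu_0$ for $d\ne G$. A uniformly random set of $W_d$ absorbing states behind each door $d$ receives reward $1$. Since $W_G\ge1$,
$$J_R^*\ge\frac1{2n}\ge\frac{\varepsilon^2}{228M^2}\ge\frac1\kappa.$$

Any $j\le M$ absorbing states behind a door are all rewarded with probability $\mathbb E[(W)_j]/(n)_j$, which is the same under $\mu_0$ and $\mu_1$. These probabilities determine the marginals by inclusion–exclusion. The input $T$ is uniform and the doors are independent given $T$, so Lemma A.3 applies.

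With probability at least $1-7m/c\ge1-\varepsilon/2$, only door $G$ has any reward. In problem $\sigma$, the behavior determines $G$, so $v(\mathcal D_\sigma)\ge1-\varepsilon/2$. When $\sigma$ is uniform, $T$ is independent of $G$, and any fixed rule chooses $G$ with probability $1/m$. Its average score is at most $1/m+\varepsilon/2\le\varepsilon$.

**Part (b).** We have $\mathrm{Ch}_M(1+2\lambda)\ge\frac12(1+2\sqrt\lambda)^M\ge\frac12\exp(M\sqrt\lambda)$, using $\lambda\le1$. The assumption on $M$ therefore gives $\zeta\le\varepsilon/4$. Since $|\mathrm{Ch}_M|\le1$ on $[-1,1]$,
$$\frac{1-\zeta}{x+\lambda}\le F'(x)\le\frac{1+\zeta}{x+\lambda}\qquad(0\le x\le1).$$

Let $\widehat\phi$ be a maximizer in Lemma A.9, and let $\phi^\circ$ maximize $U$. Write $\widehat J=J_R(\widehat\phi(T))$ and $J^\circ=J_R(\phi^\circ(T))$. The set of rules is convex, so the derivative of the objective from $\widehat\phi$ toward $\phi^\circ$ is nonpositive. That is, $\mathbb E[(J^\circ-\widehat J)F'(\widehat J)]\le0$. Hence
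$$(1-\zeta)\,\mathbb E\left[\frac{J^\circ}{\widehat J+\lambda}\right]\le\mathbb E[J^\circ F'(\widehat J)]\le\mathbb E[\widehat JF'(\widehat J)]\le1+\zeta.$$
Because $J^\circ/J_R^*\in[0,1]$, Cauchy–Schwarz gives
$$v(\mathcal D)^2\le\left(\mathbb E\sqrt{\frac{J^\circ}{J_R^*}}\right)^2\le\mathbb E\left[\frac{J^\circ}{\widehat J+\lambda}\right]\mathbb E\left[\frac{\widehat J+\lambda}{J_R^*}\right]\le\frac{1+\zeta}{1-\zeta}\big(U(\widehat\phi)+\lambda\kappa\big).$$
Thus $U(\widehat\phi)\ge v(\mathcal D)^2-2\zeta-\lambda\kappa\ge v(\mathcal D)^2-\varepsilon$.

**Part (c).** Let $m$ be the power of two in $[4/\varepsilon,8/\varepsilon)$, and let $\delta=\varepsilon^2/16$. Take a sufficiently large MDP from Theorem 5.1, with $S_0$ states, and call it the *maze*.

From a new start state, the agent either enters the maze or chooses one of $m$ absorbing doors through a binary tree. Pad the paths to the doors so that the MDP is layered, of depth $H=O(\log S_0)$. For large $S_0$, the total number of states is $S\le2S_0$. Set $\gamma=1-1/(2H)$. Since $\delta\ge\varepsilon^6$, we have $\varepsilon^CS\le\delta^{C_0}S_0$ for a large absolute constant $C$.

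Problem $\sigma\in\mathbb Z_m$ generates a task as follows.

1. Draw a uniform door $G$. The behavior $T$ is the walk to door $G+\sigma$.
2. Form a set $Z$ by including each door independently with probability $v$. Doors in $Z$ have reward $\varepsilon/4$, and the others have reward $0$.
3. Draw the maze's rewards from $\nu_0$ if $G\in Z$, and from $\nu_1$ otherwise.

If $G\in Z$, the optimal payoff is at least $\varepsilon/4$. Otherwise it is $1$. So $J_R^*\ge\gamma^H\varepsilon/4\ge\varepsilon/8$.

In problem $\sigma$, a rule can recover $G$ from $T$ and go to that door. This is optimal whenever $G\in Z$ and the maze has value at most $\delta$. Hence $v(\mathcal D_\sigma)\ge v(1-\delta)\ge v-\varepsilon$.

The law of $(T,Z)$ does not depend on $\sigma$. Given $(T,Z)$, neither does the law of any $M$ maze rewards, by Theorem 5.1(1). So Lemma A.3 applies.

When $\sigma$ is uniform, $T$ is independent of $(G,R)$. The score is linear in the occupancy measure, so it suffices to bound it for a fixed door and for a fixed policy in the maze.

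- A door $d$ has normalized return at most $\varepsilon/4$ when $G\notin Z$. When $G\in Z$, its normalized return is at most $1$, and it is $0$ unless $d\in Z$. Its score is therefore at most $\varepsilon/4+\Pr(d\in Z,\,G\in Z)\le\varepsilon/4+v^2+1/m\le v^2+\varepsilon/2$.
- A policy in the maze has mean payoff at most $2\delta$, by Remark A.8. Its score is at most $2\delta/(\varepsilon/4)=\varepsilon/2$.

Lemma A.3 now gives the claim.

**Part (d).** When $M\ge S$, a task has all its states labeled with positive probability, independently of $(R,T)$. For each $t$, average $R/J_R^*$ over the fully labeled tasks with $T=t$, and plan optimally for this average. For each $t$ of positive probability, the average converges almost surely to $\mathbb E[R/J_R^*\mid T=t]$. Since
$$U(\phi)=\mathbb E\big\langle\phi(T),\,\mathbb E[R/J_R^*\mid T]\big\rangle,$$
the score converges to $v(\mathcal D)$. ∎

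### A.5 General criteria

*Proof of Theorem 5.3.*

**Separable criteria.** The function $u_1(x)=u(x,1)-u_2(1)$ is continuous. Choose a polynomial $F$ within $\varepsilon/2$ of $u_1$ on $[0,1]$, and let $M=\max(1,\deg F)$. The term $\mathbb E[u_2(J_R^*)]$ does not depend on the rule. So every maximizer in Lemma A.9 is $\varepsilon$-optimal for $U_u$.

**Nonseparable criteria.** If $\partial_1u(x,\cdot)$ were constant on $[x,1]$ for every $x$, then $u(x,y)=u(0,y)+\int_0^x\partial_1u(t,1)\,dt$ for $x\le y$, and $u$ would be separable. By continuity, there are therefore $0<x<y_0<y_1<1$ such that
$$g_0:=\partial_1u(x,y_0)\ne\partial_1u(x,y_1)=:g_1.$$
We will choose a small $\Delta\in(0,y_0-x]$, and then a small $\delta\le\min(y_0,1/2)$.

Build a layered MDP in which the agent chooses among two absorbing doors, indexed by $\{0,1\}$, and two copies of the maze with parameter $\delta$. For a large maze with $S_0$ states, it has at most $3S_0$ states. If $H$ is its depth, choose $\gamma$ with $\gamma^H=y_1$. Divide all the terminal amounts below by $y_1$ to obtain the rewards. Then rewards lie in $[0,1]$, and the return equals the expected amount collected.

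In problem $\sigma\in\{0,1\}$, the behavior is constant and a uniform bit $Z$ is drawn. The amounts are as follows.

- Door $Z$ pays $x+\Delta$, and the other door pays $x$.
- The first maze pays $y_0$ times a draw from $\nu_1$.
- The second maze pays $y_1$ times an independent draw, from $\nu_0$ if $Z=\sigma$ and from $\nu_1$ otherwise.

Lemma A.3 applies whenever $M\le\delta^{C_0}S_0$. Except with probability at most $\delta$, the optimal return is $y_0$ when $Z=\sigma$ and $y_1$ otherwise.

Consider a policy that chooses door $\sigma$ with probability $p$ and the other door with probability $1-p$. Its score in problem $\sigma$ is
$$\tfrac12u(x+p\Delta,y_0)+\tfrac12u(x+(1-p)\Delta,y_1)+O(\delta)=A+\tfrac\Delta2\big(pg_0+(1-p)g_1\big)+o(\Delta)+O(\delta).$$
Here $A=\frac12u(x,y_0)+\frac12u(x,y_1)$, and the error terms are uniform in $p$ and $S_0$. Up to these errors, the better door scores $A+\frac\Delta2\max(g_0,g_1)$ in either problem. Any fixed mixture of doors scores $A+\frac\Delta4(g_0+g_1)$ on average over $\sigma$.

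Now consider an arbitrary policy. By Remark A.8 and Markov's inequality, its return conditional on entering a given maze exceeds $x$ with probability at most $2\delta/x$ over $R$. Redirecting both mazes to door $0$ therefore lowers $J_R$ with probability at most $4\delta/x$. Since $u$ is bounded and nondecreasing in its first argument, this lowers the score by at most $O(\delta)$.

By Lemma A.3, every learner falls short in one of the two problems by at least
$$\tfrac\Delta4|g_0-g_1|-o(\Delta)-O(\delta).$$
Choose $\Delta$ and then $\delta$, depending only on $u$, so that this is at least $\Delta|g_0-g_1|/8$. The claim holds with $c_u=\min\big(\Delta|g_0-g_1|/8,\ \delta^{C_0}/3\big)$. ∎
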